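# A Short Proof of Asymptotic Equivalence for Proximal One-Step Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bassett and Deride that one scaled proximal gradient step, taken from a $\sqrt n$-consistent starting point, is asymptotically equivalent to the minimizer of a composite objective. We prove it under the original hypotheses by sliding the two estimators toward each other. The sum of their penalties cannot increase, so the penalty drops out, and one derivative in a real variable bounds the distance between them. The proof uses no subgradients and no property of the proximal operator beyond its definition. It also extends to weakly convex penalties, up to a sharp threshold.

**Key words.** One-Step Estimator, Composite Model, Scaled Proximal Gradient Descent

**AMS subject classifications.** 62F12, 65K10, 90C53

## 1. Introduction.

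A penalized estimator is specified as the exact minimizer of a random objective, but the value reported in practice is an iterate of an algorithm. Since the minimizer is itself subject to sampling error, it is natural to ask when the difference matters. Bassett and Deride [1, Theorem 2.1] answered this question for the sum of a smooth loss and a convex penalty. Once an iterate is within $O_P(n^{-1/2})$ of the minimizer, one more proximal gradient step, scaled by a consistent estimate of the curvature, reduces the error to $o_P(n^{-1/2})$.

In this paper we derive their theorem directly from the definitions of the two estimators. The difficulty is the penalty, which may be random, nonsmooth and infinite in places. Earlier arguments handle it through its subdifferential. We cancel it before differentiating anything.

The remainder of this section fixes terminology and describes the earlier arguments. Section 2 proves the main theorem and draws some consequences from the proof. Section 3 treats the companion theorem of [1] on proximal descent, and Section 4 gives an example limiting how far convexity can be relaxed. The proof of the main theorem depends on none of these supplements.

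### 1.1. One-Step Estimation.

The principle that one Newton step from a good preliminary estimator is as good as full maximization of the likelihood is due to Le Cam [4]. A textbook account is [9, §5.7], and versions for robust regression and sparse estimation appear in [2] and [11]. The classical proof has a deterministic part, which expresses the error of the step through the linearization error of the gradient, and a probabilistic part, which shows that the latter is negligible. We keep the classical probabilistic part, as does [1]. Our simplification is in the deterministic part, where the penalty enters.

We write $O_P(1)$ for a sequence bounded in probability and $o_P(1)$ for one tending to zero in probability. Events hold *with high probability* if their probabilities tend to one. An estimator $\tilde\theta$ is *$\sqrt n$-consistent* for $\hat\theta$ if $\sqrt n(\tilde\theta-\hat\theta)=O_P(1)$. The two are *asymptotically equivalent* if $\sqrt n(\tilde\theta-\hat\theta)=o_P(1)$, which is the conclusion proved in [1].

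### 1.2. Proximal Methods.

For a symmetric positive definite matrix $C$, written $C\succ0$, let $\|v\|_C^2=v^\top Cv$, and let $\lambda_{\min}(C)$ and $\lambda_{\max}(C)$ be its extreme eigenvalues. The scaled proximal operator of $h:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is

$$\operatorname{prox}_h^C(z)=\operatorname*{argmin}_{w\in\mathbb R^d}\Big\{h(w)+\tfrac12\|w-z\|_C^2\Big\}.$$

A step of scaled proximal gradient descent on $g+h$ sends $\theta$ to $\operatorname{prox}_h^C(\theta-C^{-1}\nabla g(\theta))$. We know of two earlier ways to bound the distance from this point to a minimizer.

The first is used in [1], and before that by Lee, Sun and Saunders [5] for proximal Newton methods. One characterizes the proximal point by a subgradient inclusion and uses monotonicity of $\partial h$ to show that the operator is nonexpansive in $\|\cdot\|_C$. A second optimality condition shows that the minimizer is a fixed point of the iteration. In [1], a bound on the condition number of $C$ then converts the estimate to the Euclidean norm.

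The second is shorter, and is the closest to our work. Wilson, Kasy and Mackey [10, Lemma 1], studying approximate cross-validation, compare the minimizers of two objectives whose difference is smooth; see also [7, Appendix A]. Their lemma yields inequality (2.6) below, so that inequality is not new. This route avoids fixed points. It still needs a subgradient optimality condition at each minimizer, a sum rule, and strong monotonicity of the subdifferential of a strongly convex function.

We replace these ingredients by the definition of convexity and one ordinary derivative. The device of moving two minimizers toward each other is borrowed from Bousquet and Elisseeff [3], who apply it to a convex empirical risk to prove stability of regularized learning algorithms. The underlying inequality (2.3) is known in discrete convex analysis as equidistance convexity [6]. Our contribution is to observe that this device, applied to the penalty, removes all nonsmooth analysis from the one-step theorem.

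## 2. The Composite Model.

We work in the setting of [1]. Let $\Theta\subseteq\mathbb R^d$, and let $g_n:\Theta\to\mathbb R$ and $h_n:\Theta\to\mathbb R\cup\{\infty\}$ be random functions, with $h_n$ extended by $\infty$ outside $\Theta$. Given random matrices $C_n$ and a starting point $\hat\theta_{init}\in\Theta$, define

$$\hat\theta\in\operatorname*{argmin}_{\Theta}\;(g_n+h_n),\tag{2.1}$$

$$\hat\theta_{ose}=\operatorname{prox}_{h_n}^{C_n}(z),\qquad z=\hat\theta_{init}-C_n^{-1}\nabla g_n(\hat\theta_{init}).\tag{2.2}$$

As in [1], both estimators are assumed to exist almost surely. The loss $g_n$ need not be convex.

**Theorem 2.1** (Bassett and Deride [1, Theorem 2.1]). *Suppose that, almost surely, $g_n$ is continuously differentiable and $h_n$ is proper and convex. Let $H\succ0$ satisfy two conditions.*

*(i) The remainder $R_n(\theta)=\nabla g_n(\theta)-\nabla g_n(\hat\theta)-H(\theta-\hat\theta)$ obeys, for every $M>0$,*

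$$S_n(M):=\sup_{\sqrt n\|\theta-\hat\theta\|<M}\sqrt n\,\|R_n(\theta)\|\to^P0.$$

*(ii) $C_n\succ0$ and $C_n^{-1}H\to^PI$.*

*If $\sqrt n(\hat\theta_{init}-\hat\theta)=O_P(1)$, then $\sqrt n(\hat\theta_{ose}-\hat\theta)=o_P(1)$.*

*Proof.* Put $u=\hat\theta_{init}-\hat\theta$, $e=\hat\theta_{ose}-\hat\theta$ and $q(\theta)=\frac12\|\theta-z\|_{C_n}^2$. By definition, $\hat\theta$ minimizes $g_n+h_n$ and $\hat\theta_{ose}$ minimizes $q+h_n$. Since $h_n$ is proper, it is finite at both points.

Slide the two points toward each other. For $t\in[0,1]$, adding the convexity inequalities at $\hat\theta+te$ and $\hat\theta_{ose}-te$ gives

$$h_n(\hat\theta+te)+h_n(\hat\theta_{ose}-te)\le h_n(\hat\theta)+h_n(\hat\theta_{ose}).\tag{2.3}$$

In particular, both points stay in $\Theta$. Neither objective can decrease when its minimizer is moved, and by (2.3) the sum of the penalties does not increase. Hence

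$$g_n(\hat\theta+te)+q(\hat\theta_{ose}-te)\ge g_n(\hat\theta)+q(\hat\theta_{ose}).\tag{2.4}$$

Equality holds at $t=0$, so the right derivative of the left side is nonnegative there:

$$0\le e^\top\big(\nabla g_n(\hat\theta)-C_n(\hat\theta_{ose}-z)\big)=e^\top r-e^\top C_ne,\tag{2.5}$$

where $r=\nabla g_n(\hat\theta)-C_n(\hat\theta-z)$. By the Cauchy–Schwarz inequality,

$$\lambda_{\min}(C_n)\,\|e\|\le\|r\|.\tag{2.6}$$

Substituting the value of $z$ gives $r=(C_n-H)u-R_n(\hat\theta_{init})$. By (ii) and continuity of matrix inversion, $C_n\to^PH$. Thus $\lambda_{\min}(C_n)\to^P\lambda_{\min}(H)>0$ and $\sqrt n(C_n-H)u=o_P(1)$. Finally, for $\epsilon>0$,

$$P\big(\sqrt n\|R_n(\hat\theta_{init})\|>\epsilon\big)\le P\big(\sqrt n\|u\|\ge M\big)+P\big(S_n(M)>\epsilon\big).$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $\sqrt nR_n(\hat\theta_{init})=o_P(1)$. So $\sqrt n\,r=o_P(1)$, and (2.6) gives $\sqrt n\,e=o_P(1)$. $\square$

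The hypotheses above are those of [1]. There the matrix $H$ is introduced after $M$, but (ii) identifies it as the limit of $C_n$, so it does not depend on $M$. We have not required $\Theta$ to be open or $h_n$ to be lower semicontinuous.

Convexity entered only through (2.3), and that inequality tolerates an error term.

**Corollary 2.2.** *Theorem 2.1 remains true if convexity of $h_n$ is replaced by convexity of $h_n+\frac\rho2\|\cdot\|^2$ for a constant $0\le\rho<\lambda_{\min}(H)$, with $\hat\theta_{ose}$ any minimizer in (2.2).*

*Proof.* Apply (2.3) to $h_n+\frac\rho2\|\cdot\|^2$ and expand the squares. This adds $\rho t(1-t)\|e\|^2$ to the right side of (2.3), and hence to the left side of (2.4). Inequality (2.6) becomes $(\lambda_{\min}(C_n)-\rho)\|e\|\le\|r\|$, whose coefficient still has a positive limit in probability. $\square$

The same computation recovers the extension to approximate fixed points in [1, Corollary 2.2].

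**Corollary 2.3.** *Let $\tilde z=\hat\theta-C_n^{-1}\nabla g_n(\hat\theta)$. Theorem 2.1 remains true if (2.1) is replaced by the requirement that $\tilde\theta=\operatorname{prox}_{h_n}^{C_n}(\tilde z)$ exist and satisfy $\sqrt n(\tilde\theta-\hat\theta)=o_P(1)$.*

*Proof.* Keeping $z$ fixed, repeat (2.3)–(2.6) with $\tilde\theta$ in place of $\hat\theta$ and $\frac12\|\cdot-\tilde z\|_{C_n}^2$ in place of $g_n$. The result is

$$\lambda_{\min}(C_n)\|\hat\theta_{ose}-\tilde\theta\|\le\|C_n(z-\tilde z)\|=\|(C_n-H)u-R_n(\hat\theta_{init})\|.$$

The right side is $o_P(n^{-1/2})$ as before, and the triangle inequality finishes the proof. $\square$

### 2.1. Stopping Condition.

To use Theorem 2.1, one must recognize a $\sqrt n$-consistent iterate without knowing $\hat\theta$. Under strong convexity, a step of length $O_P(n^{-1/2})$ is a certificate [1, Proposition 2.4]. This follows from an error bound of a type familiar in optimization (see, for example, [8]), which the appendix reads off from (2.5).

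**Proposition 2.4.** *In (2.1)–(2.2), let $h_n$ be proper and convex. On the event that $g_n$ is strongly convex with modulus $m>0$, $\nabla g_n$ is $K$-Lipschitz, and $0\prec C_n\preceq LI$, we have*

$$\|\hat\theta_{init}-\hat\theta\|\le\frac{K+L}{m}\,\|\hat\theta_{ose}-\hat\theta_{init}\|.$$

## 3. Proximal Descent.

Bassett and Deride also consider a proximal step on the whole objective. For proper random functions $f_n$ and random matrices $C_n\succ0$, suppose that

$$\hat\theta\in\operatorname*{argmin}f_n,\qquad\hat\theta_{ose}\in\operatorname{prox}_{f_n}^{C_n}(\hat\theta_{init})$$

exist almost surely. Their proof of the next theorem uses strong monotonicity of $\partial f_n$. Here a comparison of function values is enough.

**Theorem 3.1** (Bassett and Deride [1, Theorem 3.1]). *Write $B_n(M)=\{\theta:\sqrt n\|\theta-\hat\theta\|\le M\}$. Suppose that, for some constants $L,m>0$:*

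*(i) $\lambda_{\max}(C_n)=o_P(1)$;*

*(ii) for every $M$, with high probability $\operatorname{prox}_{f_n}^{C_n}$ is an $L$-Lipschitz function on $B_n(M)$;*

*(iii) for every $M$, with high probability $f_n$ is strongly convex with modulus $m$ on $B_n(M)$.*

*If $\sqrt n(\hat\theta_{init}-\hat\theta)=O_P(1)$, then $\sqrt n(\hat\theta_{ose}-\hat\theta)=o_P(1)$.*

*Proof.* Define $u$ and $e$ as before. Work on the event that $\hat\theta_{init}\in B_n(M)$, that (ii) holds on $B_n(M)$, and that (iii) holds on $B_n(LM)$. Its probability is arbitrarily close to one when $M$, and then $n$, are large.

The point $\hat\theta$ minimizes both $f_n$ and $\|\cdot-\hat\theta\|_{C_n}^2$, so it is its own proximal point. By (ii), $\hat\theta_{ose}\in B_n(LM)$. Minimality of $\hat\theta$ and (iii) give

$$f_n(\hat\theta)\le f_n(\hat\theta+e/2)\le\tfrac12f_n(\hat\theta)+\tfrac12f_n(\hat\theta_{ose})-\tfrac m8\|e\|^2.$$

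Rearranging, and then using $\hat\theta$ as a competitor in the proximal problem, we obtain

$$\tfrac m4\|e\|^2\le f_n(\hat\theta_{ose})-f_n(\hat\theta)\le\tfrac12\|u\|_{C_n}^2.$$

Thus $n\|e\|^2\le2M^2\lambda_{\max}(C_n)/m$ on this event, and (i) completes the proof. $\square$

## 4. An Example.

The strict inequality $\rho<\lambda_{\min}(H)$ in Corollary 2.2 cannot be relaxed. Take $\Theta=\mathbb R$ and

$$g_n(\theta)=\frac{\theta^2}2,\qquad h_n(\theta)=\frac{\theta^4}4-\frac{\theta^2}2,\qquad C_n=1+\frac1{4n},\qquad\hat\theta_{init}=n^{-1/2}.$$

Then $\hat\theta=0$, conditions (i) and (ii) of Theorem 2.1 hold with $H=1$, and $h_n+\frac\rho2|\cdot|^2$ is convex for $\rho=1$. The objective in (2.2) has derivative

$$\theta^3+\frac{\theta-n^{-1/2}}{4n},$$

which is strictly increasing and vanishes at $\frac12n^{-1/2}$. Therefore $\sqrt n(\hat\theta_{ose}-\hat\theta)=\frac12$ for every $n$.

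This penalty is a polynomial, and hence prox-regular. The extension to prox-regular penalties suggested after Theorem 2.1 of [1] therefore needs a further restriction, such as the one in Corollary 2.2.

## Appendix A. Proofs.

*Proof of Proposition 2.4.* Keep the notation from the proof of Theorem 2.1, where (2.5) was derived without conditions (i) and (ii). Let $s=\hat\theta_{ose}-\hat\theta_{init}$ and $w=\nabla g_n(\hat\theta_{init})-\nabla g_n(\hat\theta)$. Then $e=u+s$ and $r=C_nu-w$, so (2.5) reads $(u+s)^\top(w+C_ns)\le0$. Using strong convexity and discarding $s^\top C_ns\ge0$, we get

$$m\|u\|^2\le u^\top w\le-s^\top w-u^\top C_ns\le(K+L)\|u\|\,\|s\|.$$

If $u=0$ the claim is trivial. Otherwise, divide by $m\|u\|$. $\square$
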